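# The price of limited memory in multipoint secant approximations of the Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limited-memory multipoint secant methods approximate the Hessian from a few past gradient differences. We determine, up to logarithmic factors in the exponent, how much accuracy this must cost in the worst case. The schemes considered are deterministic and store $m$ linear combinations of gradient differences, with coefficients depending only on the steps and on given error tolerances. The loss of a scheme compares its worst-case error with the error attainable from the whole history. In dimension $n$, over arbitrary step sequences of unrestricted length, and for $2n\le m\le 2^n$, the least possible loss lies between $\frac14\exp(cn/\ln m)$ and $\exp(Cn\ln^2 n/\ln m)$. Thus no polynomial memory avoids a nearly exponential loss. The lower bound is realized, up to a constant factor, by smooth strongly convex functions. The upper bound is attained by schemes that only select pairs. For runs of $T$ steps, with $T$ superpolynomial in $n$ and $\ln T=n^{o(1)}$, memory $n^{a+o(1)}$ permits a loss $T^{1/(2a)+o(1)}$ and nothing better, for each positive integer $a$.

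**Keywords:** multipoint symmetric secant methods, limited memory, Hessian approximation, lower bounds, streaming algorithms.

## 1 Introduction

Quasi-Newton methods for the bound constrained problem

$$\text{Minimize } f(x)\ \text{ subject to }\ \ell\le x\le u \tag{1}$$

learn the Hessian from the pairs $s^k=x^{k+1}-x^k$, $y^k=\nabla f(x^{k+1})-\nabla f(x^k)$. Burdakov, Martínez and Pilotta [5] proposed an active-set method for (1) that uses, on each face of the box, a limited-memory form of the multipoint symmetric secant approximation [4]. It ranks the pairs by freshness, keeps a few whose steps pass a test of safe linear independence, and discards the others for good. The stated aim is complete use of the available information. Later work has changed the initial matrix [7] or, for BFGS, combined pairs instead of discarding them [3].

We ask how near a limited-memory method can come to that aim. Let $n$ be the dimension of the face and $m$ the number of stored vectors. If $m<n$, part of the Hessian is simply unknown. If $m\ge n$, one might expect to lose little: at every moment, some $n$ of the pairs determine the Hessian as accurately as all of them, up to a factor $2n$.

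We show that a method can neither identify these pairs in time nor replace them by linear combinations. Let $\Lambda(n,m)$ be the least factor by which the error must grow, as defined in Section 2. Our main result is

$$\frac14\exp\Big(\frac{c\,n}{\ln m}\Big)\ \le\ \Lambda(n,m)\ \le\ \exp\Big(\frac{C\,n\ln^2 n}{\ln m}\Big),\qquad 2n\le m\le 2^n, \tag{2}$$

where $c,C>0$ are absolute constants. The lower bound covers every deterministic scheme whose stored data depend linearly on the $y^k$. These include all rules that select pairs by examining the steps, as well as the dense Broyden, Powell-symmetric-Broyden and multipoint updates. A polynomial loss requires $\exp(\Omega(n/\ln n))$ stored vectors.

The closest earlier results concern convex hulls of streams of vectors. Woodruff and Yasuda [14] select $O(n\log(T\kappa))$ of $T$ vectors with distortion $O(\sqrt{n\log(T\kappa)})$, where $\kappa$ is a condition number of the stream. See [11] for a related result on ellipsoids. The lower bounds in [14] for this problem concern irrevocable selections, or distortions below $\sqrt n$. Our theorem shows that the dependence on the stream cannot be removed from their guarantee by any deterministic selection rule, even with deletions and polynomially many more vectors. Chan [6] obtained storage independent of the stream in fixed dimension. Our upper bound shares his idea of waiting until old points are negligible in some direction, but it must also control the dependence on $n$.

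The steps in our examples are chosen against the scheme and are not generated by a trust-region iteration. The results therefore concern the accuracy of the Hessian approximation, not the convergence rate of a minimization method. The full loss in (2) needs very long runs, so we also study how the loss grows with the length of the run.

Section 2 describes the model. The lower bound is proved in Section 3 and the upper bound in Section 4. Section 5 treats runs of limited length, and Section 6 contains the conclusions.

## 2 Limited-memory schemes and their loss

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean or spectral norm, and $\operatorname{aco}X$ is the convex hull of $X\cup(-X)$.

We are given nonzero steps $s^0,\dots,s^{T-1}\in\mathbb R^n$ and tolerances $\varepsilon_k>0$. The unknown symmetric matrix $H$ satisfies

$$\|y^k-Hs^k\|\le\varepsilon_k\|s^k\|,\qquad 0\le k<T. \tag{3}$$

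For example, if $\nabla^2f$ is 1-Lipschitz, then $H=\nabla^2 f(x^T)$ satisfies (3) whenever $x^k$ and $x^{k+1}$ lie within $\varepsilon_k$ of $x^T$. Decreasing tolerances express that fresher pairs are more reliable.

A *scheme with memory $m$* starts from $Y_0=0\in\mathbb R^{n\times m}$ and sets

$$Y_{k+1}=[\,Y_k\ \ y^k\,]\,C_k. \tag{4}$$

Here $C_k\in\mathbb R^{(m+1)\times m}$ is an arbitrary function of the steps and tolerances with indices at most $k$. The final approximation $B$ is an arbitrary function of $Y_T$ and of all steps and tolerances. Thus remembering steps is free, and only gradient information is counted. A *selection scheme* is one whose nonzero stored columns are among the $y^k$.

On a fixed face, the method of [5] is a selection scheme. Its independence test involves only the steps, and its scaling factor is computed from the newest pair, which is always stored.

More generally, suppose that a method carries $M$ numbers, updated affinely in their previous values and in $y^k$, with coefficients depending on the steps. Each number is a constant plus a sum $\sum_k\langle a^k,y^k\rangle$. It can be recovered from the $n$ vectors $\sum_k a^k_iy^k$, $1\le i\le n$, and together these vectors obey a recursion of the form (4). Such a method is therefore a scheme with memory $nM$. In particular, dense linear updates have memory at most $n^3$.

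Define the scaled steps and the *radius* of the sequence by

$$v^k=\frac{s^k}{\varepsilon_k\|s^k\|},\qquad R=\max\{\|z\| : |\langle z,v^k\rangle|\le1\ \text{ for all }k\}.$$

We consider sequences that span $\mathbb R^n$, so that $R$ is finite. The following observation is standard in optimal recovery [12].

**Lemma 2.1.** *No approximation has worst-case error less than $R$, even if it uses all pairs. If every $v^k$ lies in $D\operatorname{aco}\{v^i:i\in I\}$, then any symmetric $B$ satisfying (3) for the indices in $I$ has $\|B-H\|\le2DR$.*

**Proof.** If $z$ attains $R$, both matrices $\pm zz^T/\|z\|$ satisfy (3) with all $y^k=0$. This proves the first assertion.

For the second, $E=B-H$ satisfies $\|Ev^i\|\le2$ for $i\in I$, hence $\|Ev^k\|\le2D$ for all $k$. For every unit vector $w$, the vector $Ew/(2D)$ is therefore feasible in the definition of $R$. ∎

So the best error attainable from the whole history lies between $R$ and $2R$. The *loss* of a scheme on a sequence is $\sup\|B-H\|/R$, taken over all $H$ and $y^k$ satisfying (3). Let $\Lambda(n,m)$ be the infimum, over schemes with memory $m$, of the supremum of the loss over all sequences. Define $\Lambda(n,m,T)$ in the same way for sequences of at most $T$ steps.

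If $m<n$, the loss is infinite. Indeed, exact data give $Y_T=H\hat S$ for an $n\times m$ matrix $\hat S$, and $H$ can be changed by any multiple of $zz^T$ with $z^T\hat S=0$.

In contrast, $n$ pairs chosen *afterwards* give loss at most $2n$. By Cramer's rule, every $v^k$ has coordinates in $[-1,1]$ with respect to a basis of maximum volume among the $v^k$.

## 3 A lower bound for all schemes

We use the theorem of Kashin, Garnaev and Gluskin [9, 10]. There is an absolute constant $C_0$ such that, for $1\le q\le N$, some $q\times N$ matrix $U$ of rank $q$ satisfies

$$\|g\|\le C_0\sqrt{\ln(eN/q)/q}\ \|g\|_1\qquad\text{whenever } Ug=0. \tag{5}$$

Fix an integer $1\le q\le2m$, put

$$K=\frac1{8C_0}\sqrt{\frac q{\ln(2em/q)}}, \tag{6}$$

and assume that $K\ge1$.

The first lemma says that compressing $2m$ measurements of $q$ unknowns into $m$ numbers costs a factor of order $K$. It is close in spirit to the lower bound for the uniform approximation property in [8].

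**Lemma 3.1.** *There are vectors $u_1,\dots,u_{2m}$ spanning $\mathbb R^q$ with the following property. For every subspace $V\subset\mathbb R^{2m}$ of codimension at most $m$, there are a linear functional $\psi$ and a vector $\lambda\in V$ such that*

$$\max_j|\psi(u_j)|=2,\qquad \max_j|\psi(u_j)-\lambda_j|\le\frac1{2K}.$$

**Proof.** Take the columns of $U$ from (5) with $N=2m$, and let $F=V^\perp$. The coordinate vectors satisfy $\sum_i\operatorname{dist}(e_i,F)^2=2m-\dim F\ge m$. Hence $\operatorname{dist}(e_i,F)\ge1/\sqrt2$ for some $i$.

If $g\in F$ and $Ug=u_i$, then (5) gives

$$\frac1{\sqrt2}\le\|g-e_i\|\le\frac{\|g\|_1+1}{8K},$$

so $\|g\|_1>4K$. Thus $u_i$ lies outside the compact symmetric convex set $\{Ug:g\in F,\ \|g\|_1\le4K\}$. Choose $\psi$ with $\psi(u_i)\ge2$ and $|\psi|\le2$ on this set.

By duality, the $\ell_\infty$-distance from $(\psi(u_j))_j$ to $V$ equals $\max\{\psi(Ug):g\in F,\|g\|_1\le1\}$, which is at most $1/(2K)$. Let $\lambda$ attain the distance, and scale $\psi$ and $\lambda$ down until $\max_j|\psi(u_j)|=2$. ∎

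We now make these factors multiply while the dimensions only add. Fix a scheme with memory $m$. Call a real sequence $b=(b_k)$, supported on indices below $t$, *hidden at time $t$* if the data

$$y^k=\varepsilon_k\|s^k\|\,b_k\,w$$

give $Y_t=0$ for every $w\in\mathbb R^n$. By (4), $Y_t=\sum_{k<t}y^kc_{kt}^T$, where $c_{kt}\in\mathbb R^m$ depends only on steps and tolerances. Being hidden thus amounts to $m$ linear conditions on $b$. A hidden sequence, extended by zeros, remains hidden at all later times.

The construction proceeds in blocks of steps. After each block we tilt the subspace in which steps are taken. The finished block then acts as one measurement along a vector $u_j$, whose accuracy the scheme has already degraded, and the next block reuses the same number of dimensions.

The step lengths may be prescribed arbitrarily. The tolerances may either be chosen by us or be any prescribed sequence tending to zero.

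**Lemma 3.2.** *Let $L\ge0$ be an integer, $0<\eta\le1$, and let $X\subset\mathbb R^n$ be a subspace of dimension $1+Lq$. After any history, one can append steps in $X$, with index set $J$, and find $z\in X$ and a sequence $b$ supported on $J$ such that $b$ is hidden at the end of the block and*

$$\|z\|\le\eta,\qquad \max_{k\in J}|\langle z,v^k\rangle|\ge1,\qquad \max_{k\in J}|\langle z,v^k\rangle-b_k|\le K^{-L}. \tag{7}$$

*If we choose the tolerances, they can be decreasing, with $|J|=(2m)^L$.*

**Proof.** For $L=0$, take steps along the line $X$ until the first one with $\varepsilon_k\le\eta$. Its scaled step $v$ is the longest in the block. Set $z=v/\|v\|^2$ and $b=0$. If we choose the tolerances, one step suffices.

Let $L\ge1$. Choose a $q$-dimensional subspace $G\subset X$ and place the vectors of Lemma 3.1 in it. Since they span $G$, we can multiply them by a common large factor so that

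$$\max_j|\psi(u_j)|\le2\quad\text{implies}\quad\|\psi\|\le\eta/2. \tag{8}$$

Let $\pi_0$ be the orthogonal projection of $X$ onto $G$. For $j=1,\dots,2m$, apply the induction hypothesis in $\ker\pi_{j-1}$, with a parameter $\eta_j$ specified below. This gives a block $J_j$, a vector $z_j$ and a hidden sequence $b^j$. Define

$$\pi_jv=\pi_{j-1}v+\langle z_j,\,v-\pi_{j-1}v\rangle\,u_j .$$

This is again a projection of $X$ onto $G$, so its kernel has dimension $1+(L-1)q$. Put $a^j_k=\langle z_j,v^k\rangle$ for $k\in J_j$, and $a_k^j=0$ otherwise. Then $\pi_jv^k=a_k^ju_j$ for $k\in J_j$.

We have $\|\pi_j-\pi_{j-1}\|\le\eta_j\|u_j\|\,\|I-\pi_{j-1}\|$. Before starting block $j$, choose $\eta_j$ so small that

$$\|\pi_j-\pi_{j-1}\|\cdot\max\big(\{1\}\cup\{\|v^k\|:k\in J_1\cup\dots\cup J_{j-1}\}\big)\le\frac{K^{-L}}{2m}.$$

The last projection $\pi=\pi_{2m}$ then satisfies

$$\|\pi\|\le2,\qquad\|\pi v^k-a_k^ju_j\|\le K^{-L}\quad(k\in J_j). \tag{9}$$

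Let $J=\bigcup_jJ_j$. The vectors $\lambda$ for which $\sum_j\lambda_ja^j$ is hidden at the end of $J$ form a subspace of codimension at most $m$. Take $\psi$ and $\lambda$ from Lemma 3.1 for this subspace. Let $z\in X$ represent the functional $\psi\circ\pi$, and put

$$b=\sum_j\lambda_ja^j+\sum_j\big(\psi(u_j)-\lambda_j\big)b^j .$$

Both sums are hidden. By (8) and (9), $\|z\|\le\eta$ and

$$|\langle z,v^k\rangle-\psi(u_j)a_k^j|\le\tfrac12K^{-L}\qquad(k\in J_j). \tag{10}$$

For the same indices, the induction hypothesis gives

$$|\psi(u_j)a_k^j-b_k|=|\psi(u_j)-\lambda_j|\,|a_k^j-b_k^j|\le\tfrac12K^{-L}.$$

Adding these estimates proves the last inequality in (7). For the middle one, use (10) with $j$ and $k$ such that $|\psi(u_j)|=2$ and $|a_k^j|\ge1$. ∎

**Theorem 3.1.** *Let $1\le q\le2m$, let $K\ge1$ be given by (6), and let $1+Lq\le n$. Every scheme with memory $m$ has loss at least $K^L/2$ on some sequence of $(2m)^L+n-1$ steps with decreasing tolerances. In particular, for an absolute constant $c>0$,*

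$$\Lambda(n,m)\ge\tfrac14\exp(cn/\ln m)\qquad\text{for all }m\ge n. \tag{11}$$

*The same bounds hold, with possibly more steps, for any prescribed step lengths and any prescribed tolerances tending to zero.*

**Proof.** Apply Lemma 3.2 from the empty history, with $\eta=K^{-L}$. Then append $n-1$ mutually orthogonal steps in $z^\perp$, with tolerances at most $\varepsilon$. If the tolerances are prescribed, first take steps in $z^\perp$ until they are that small. Extend $b$ by zeros, so that the last inequality in (7) holds for all indices.

Suppose that $w=\alpha z+w'$, with $w'\perp z$, is feasible in the definition of $R$. The final steps give $\|w'\|\le\sqrt n\,\varepsilon$. An index with $|\langle z,v^k\rangle|\ge1$ gives $|\alpha|\le1+\|w'\|\|v^k\|$. Hence $R\le2\|z\|$ if $\varepsilon$ is small enough.

Put

$$E=K^L\frac{zz^T}{\|z\|},\qquad y_\pm^k=s^k\pm K^L\varepsilon_k\|s^k\|\,b_k\frac z{\|z\|}. \tag{12}$$

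By (7), the data $y^k_\pm$ satisfy (3) with $H_\pm=I\pm E$. Since $b$ is hidden, both signs give the same $Y_T$, and hence the same $B$. For one sign,

$$\|B-H_\pm\|\ge\|E\|=K^L\|z\|\ge K^LR/2.$$

For (11), take $q=\lceil256\,C_0^2\ln(2em)\rceil$. If $q<n$, then $K\ge2$, and we can use $L=\lfloor(n-1)/q\rfloor\ge n/q-1$. The loss is at least $2^{n/q}/4$. If $q\ge n$, that bound follows from Lemma 2.1. ∎

The perturbations in (12) come from actual objective functions.

**Corollary 3.1.** *Let $\|s^k\|=4^{-k}$ and $\varepsilon_k=2\cdot4^{-k}$. For every scheme with memory $m\ge n$, there are points $x^0,\dots,x^T$ with these step lengths, and two $C^\infty$ functions $f_\pm$, with the following properties. Their Hessians are 1-Lipschitz and have eigenvalues in $[1/2,3/2]$. They give the same $Y_T$, and*

$$\|\nabla^2f_+(x^T)-\nabla^2f_-(x^T)\|\ge c_1\exp(cn/\ln m)\,R,$$

*where $c_1>0$ is absolute. For every function with 1-Lipschitz Hessian, the whole history determines $\nabla^2f(x^T)$ within $2R$.*

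**Proof.** Use the construction above. In the case $q\ge n$, use it with $L=0$, which does not need Lemma 3.1. Translate so that $x^T=0$, and write $h_k=4^{-k}$. Then $\frac23h_k\le\|x^k\|\le\frac43h_k$ for $k<T$. The last assertion follows from Lemma 2.1. Also, the balls of radius $h_k/5$ about these points are disjoint and miss the origin.

Write $y^k_\pm=s^k\pm(Es^k+r^k)$, where $\|r^k\|\le2h_k^2$ and $\|E\|\le1$. Put $g^k=-\sum_{i=k}^{T-1}r^i$, so that $\|g^k\|\le3h_k^2$. Fix a smooth radial function $\chi$ that equals 1 near the origin and vanishes for $\|x\|\ge1/5$. Define

$$\phi(x)=\tfrac12\langle x,Ex\rangle+\sum_{k<T}\langle g^k,x-x^k\rangle\,\chi\big((x-x^k)/h_k\big).$$

Then $\nabla\phi(x^{k+1})-\nabla\phi(x^k)=Es^k+r^k$ and $\nabla^2\phi(0)=E$. Since the supports are disjoint, the second and third derivatives of $\phi$ are bounded in operator norm by an absolute constant $C_1$. The functions $f_\pm=\frac12\|x\|^2\pm\phi/(2C_1)$ have the required properties. ∎

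Smooth nonlinear updates, such as BFGS started from $I$, have the same limitation. Suppose that a method carries $M$ numbers and does not use the tolerances. Suppose also that its updates and output are differentiable in these numbers and in $y^k$ along the data $y^k=s^k$. Its linearization is a scheme with memory $nM$, for which we construct $\phi$. On the functions $\frac12\|x\|^2\pm\tau\phi$, the outputs of the method differ by $o(\tau)$ as $\tau\to0$. The Hessians differ by $2\tau\|E\|$, while the whole history determines them within $2C_1\tau R$.

## 4 Selection of pairs in runs of unrestricted length

Say that a selection scheme has *distortion* $D$ if, at all times, every past $v^k$ lies in $D\operatorname{aco}\{v^i:\text{pair }i\text{ is stored}\}$. By Lemma 2.1, it can then return an approximation with loss at most $2D$. We describe the schemes in terms of the scaled steps alone.

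### 4.1 A rule with $2n-1$ pairs

The following rule uses only the stored vectors.

**Algorithm 4.1.** Keep a list $v_1,v_2,\dots$, ordered from oldest to newest.

**Step 1.** Append the new vector. If the list has fewer than $2n$ members, finish.

**Step 2.** With $\rho=2n$ and $w_i=\rho^{-i}v_i$, form on the span of the list the operators

$$A_j=\sum_{i\le j}w_iw_i^T+\rho^2\sum_{i>j}w_iw_i^T,\qquad0\le j\le2n.$$

**Step 3.** Delete a member $v_j$ that minimizes $h_j=\langle w_j,A_j^{-1}w_j\rangle$, and renumber the list.

**Theorem 4.1.** *Algorithm 4.1 has memory $2n-1$ and distortion at most $(2n)^{2n-1}$.*

**Proof.** The determinant formula for a rank-one update gives

$$\prod_{j=1}^{2n}\big(1+(\rho^2-1)h_j\big)=\frac{\det A_0}{\det A_{2n}}\le\rho^{2n}.$$

Thus the deleted member has $h_j\le1/(\rho+1)$.

Let $\tilde w_i=w_i$ for $i\le j$ and $\tilde w_i=\rho w_i$ for $i>j$. With $c_i=\langle\tilde w_i,A_j^{-1}w_j\rangle$, we have $w_j=\sum_ic_i\tilde w_i$ and $\sum_ic_i^2=h_j$. Hence $\sum_i|c_i|<1$, and solving for $w_j$ shows that $w_j\in\operatorname{aco}\{\tilde w_i:i\ne j\}$.

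These $\tilde w_i$ are exactly the weighted vectors of the renumbered list. Therefore $\operatorname{aco}\{\rho^{-i}v_i\}$ never shrinks. It contains $\rho^{-2n}v$ for every vector $v$ received, and it is contained in $\rho^{-1}\operatorname{aco}\{v_i\}$. ∎

### 4.2 Growth in several directions

To benefit from a larger memory, we shall pay a polynomial factor only when the hull of the data has grown in many new directions.

We work in a space of dimension at most $n$. A *body* is a compact symmetric convex set with nonempty interior. For bodies $P,Q$, write

$$P\prec_{r,\theta}Q\quad\text{if}\quad Q\not\subset\theta P+U\ \text{ for every subspace }U\text{ with }\dim U<r.$$

This always holds for $r=0$ and never holds for $r>n$. If it holds, $P'\subset P$ and $Q\subset\alpha Q'$, then $P'\prec_{r,\theta/\alpha}Q'$.

**Lemma 4.1.**

*(a) If $v\notin8nP$, then $\operatorname{aco}(P\cup\{v\})$ has more than twice the volume of the body $P$.*

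*(b) If $P_0\subset\dots\subset P_k$, $k\ge1$, and $P_{i-1}\prec_{r,8n}P_i$ for all $i$, then $P_0\prec_{r,2^{k/n}}P_k$.*

*(c) Let $E\subset X\subset Q$ be bodies, $U$ a subspace, $\theta\ge1$ and $0<\delta\le1$. If $Q\subset\theta E+U$ and $X\prec_{r,3n\theta/\delta}Q$, then*

$$X\subset2\theta E+\delta Q+W$$

*for a subspace $W$ with $\dim W\le\dim U-r$.*

**Proof.** (a) Let $\gamma>8n$ be the length of $v$ in the norm with unit ball $P$. The hull contains the nine disjoint sets $(1-1/n)P+(2j/\gamma)v$, $|j|\le4$. Each has at least a quarter of the volume of $P$.

(b) Fix $U$ with $\dim U<r$, and pass to the quotient by $U$. By (a), the volume more than doubles at each stage. An inclusion $P_k\subset2^{k/n}P_0+U$ would bound the total ratio by $2^k$.

(c) Put $X'=(X+\theta E)\cap U$ and $Q'=(Q+\theta E)\cap U$. Then $X\subset\theta E+X'$ and $Q\subset\theta E+Q'$. By John's theorem, there are centered ellipsoids in $U$ with

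$$\mathcal E\subset X'\subset\sqrt n\,\mathcal E,\qquad\mathcal F\subset Q'\subset\sqrt n\,\mathcal F.$$

Choose coordinates in which $\mathcal E$ is the unit ball. Let $U'$ be spanned by the semiaxes of $\mathcal F$ of length at least $\sqrt n/\delta$, and $W$ by the others. Then

$$Q'\subset(n/\delta)X'+U',\qquad X'\subset\delta Q'+W.$$

Since $X'\subset2\theta X$, the first inclusion gives $Q\subset(3n\theta/\delta)X+U'$. Hence $\dim U'\ge r$. The second gives $X\subset\theta E+\delta(Q+\theta E)+W$. ∎

### 4.3 Discarding nearly equal vectors

The next procedure discards a point when it is close to a stored one. The difficulty is that the stored point may later be discarded too, so that errors accumulate.

Given an integer $N\ge1$ and $0<\delta\le1$, put

$$\Gamma=24n+2,\qquad p=(N+1)\big(\lfloor n\log_2(32n/\delta)\rfloor+1\big),\qquad\nu=\lceil n\log_2(24n^2/\delta)\rceil .$$

**Algorithm 4.2.** Start with empty queues numbered $1,\dots,n+1$. At time $t$, receive a point $a$ and a body $Z_t\supset Z_{t-1}$ with $\delta a\in Z_t$. Set $i=1$.

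**Step 1.** If $a-a'\in\Gamma Z_t$ for some $a'$ in queue $i$, discard $a$ and go to Step 3. Otherwise queue $i$ *accepts* $a$.

**Step 2.** If $i\le n$ and queue $i$ has more than $p\nu$ points, remove its oldest point, call it $a$, increase $i$ by one and go to Step 1.

**Step 3.** Halt if the queues contain $N+1$ points no two of which differ by an element of $Z_t$. Otherwise wait for the next point.

**Lemma 4.2.** *At every time $t$, including the time of halting, the queues hold at most $(n+1)p\nu$ points. Each point received differs from one of them by an element of $(n+1)\Gamma Z_t$.*

**Proof.** A point discarded at queue $i$ is close to a member of that queue. That member can later be discarded only at a queue with a larger number. Since the bodies increase, the second assertion follows.

For the first, we prove the following claim by induction on $i$.

*If queue $i$ accepts $p$ points during $[s,t]$, and the algorithm has not halted by the end of time $t$, then $Z_s\prec_{i,8n}Z_t$.*

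The conclusion is impossible for $i=n+1$. Thus the claim implies that the last queue never holds more than $p$ points, as required.

Suppose, contrary to the claim, that $Z_t\subset8nZ_s+U$ with $\dim U\le i-1$. We first show that a point $a$ accepted by queue $i$ at a time $\tau\in[s,t]$ satisfies

$$a\in(16n/\delta)Z_s+Z_\tau. \tag{13}$$

For $i=1$, this follows from $U=\{0\}$. For $i>1$, let $\sigma$ be the time at which queue $i-1$ accepted $a$. Then $\delta a\in Z_\sigma$, which proves (13) if $\sigma\le s$.

Otherwise, note that queue $i-1$ accepted $p\nu$ points during $(\sigma,\tau]$. The induction hypothesis and Lemma 4.1(b) give $Z_\sigma\prec_{i-1,\,24n^2/\delta}Z_\tau$. Lemma 4.1(c), applied to $Z_s\subset Z_\sigma\subset Z_\tau$, gives $Z_\sigma\subset16nZ_s+\delta Z_\tau$. This proves (13).

Divide the first $p$ points accepted during $[s,t]$ into consecutive groups of $N+1$. At the time $t_j$ when group $j$ is completed, all its points are in the queue. The algorithm does not halt, so two of them satisfy $a-a'\in Z_{t_j}$. If the later of the two was accepted at time $\tau$, then $a-a'\notin\Gamma Z_\tau$.

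By (13), $a-a'\in u_j+2Z_\tau$ for some $u_j\in(32n/\delta)Z_s$. Consequently,

$$u_j\in3Z_{t_j},\qquad u_j\notin24nZ_\tau .$$

Let $G_j=\operatorname{aco}(Z_s\cup\{u_1,\dots,u_j\})$. Since $G_{j-1}\subset3Z_\tau$, we have $u_j\notin8nG_{j-1}$. By Lemma 4.1(a), each group more than doubles the volume. But all $G_j$ lie in $(32n/\delta)Z_s$, and there are more than $n\log_2(32n/\delta)$ groups. This is a contradiction. ∎

### 4.4 The general rule

Fix a basis of the space and an integer $1\le d\le n$. Set

$$\delta=\frac1{6(n+1)\Gamma},\qquad N=(2/\delta+3)^d,\qquad D_0=2n+96n^2(n+1)\Gamma,$$

$$\Theta=24n^4D_0/\delta,\qquad n_0=n\big(\lceil n\log_2\Theta\rceil+2\big).$$

For a stream of vectors, let $P_t$ be the symmetric convex hull of the basis and the first $t$ vectors. Say that the stream has *growth $r$* if $P_{t-n_0}\prec_{r,\Theta}P_t$ for all $t\ge n_0$. Every stream has growth 0.

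The following filter turns an input stream into an output stream. We write $P_t$ for the hulls of its input, and $E$ for the symmetric convex hull of the basis and the outputs so far.

**Algorithm 4.3.** Start with an empty buffer and a new copy of Algorithm 4.2.

**Step 1.** Append input $t$ to the buffer. If the buffer has at most $n_0$ vectors, finish.

**Step 2.** Move its oldest vector to Algorithm 4.2, with the body $Z_t=48n^2E+3\delta P_t$.

**Step 3.** If Algorithm 4.2 halts, let $S$ be the set of vectors in the buffer and the queues. Output a basis of $\operatorname{span}S$ of maximum volume among the vectors of $S$. Empty the buffer and restart Algorithm 4.2.

**Lemma 4.3.** *At all times $P_t\subset D_0\operatorname{aco}(E\cup S)$, where $S$ is the set held by the filter. If the input has growth $r$, the output has growth $r+d$. If also $r+d>n$, there is no output.*

**Proof.** After Step 3, every vector just removed lies in $n$ times the new body $E$. The bodies $Z_t$ increase also across restarts. Hence Lemma 4.2 gives

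$$P_t\subset n\operatorname{aco}(E\cup S)+(n+1)\Gamma Z_t\subset\tfrac12D_0\operatorname{aco}(E\cup S)+\tfrac12P_t .$$

Comparing support functions proves the first assertion.

Suppose that Step 3 changes $E$ to $E'$ at time $t$. We claim that

$$E\prec_{r+d,\,8n}E'. \tag{14}$$

Let $Q=nE'$, and let $X$ be the symmetric convex hull of $E$ and the points in the queues. Then $E\subset X\subset Q\subset nP_t$ and $P_t\subset D_0Q$. The buffer holds the last $n_0$ inputs, all received since the previous restart, so $X\subset P_{t-n_0}$. The growth of the input gives $X\prec_{r,\,24n^4/\delta}Q$.

If (14) fails, then $Q\subset8n^2E+U$ with $\dim U<r+d$. Lemma 4.1(c), with $\delta/n$ in place of $\delta$, yields

$$X\subset16n^2E+\delta P_t+W=\tfrac13Z_t+W,\qquad\dim W<d.$$

Use the norm with unit ball $Z_t/3$. Each point in the queues has norm at most $1/\delta$. It is therefore within distance 1 of a point of $W$ of norm at most $1/\delta+1$. By comparison of volumes in $W$, among any $N+1$ such points of $W$, two are within distance 1. The corresponding queue points differ by an element of $Z_t$. This contradicts the halting test and proves (14).

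Relation (14) is impossible if $r+d>n$. In general, any $n_0$ consecutive outputs contain at least $n\log_2\Theta$ complete batches from Step 3. By Lemma 4.1(b), the output has growth $r+d$. ∎

**Theorem 4.2.** *There is an absolute constant $C_2\ge1$ such that, for every integer $1\le d\le n$, some selection scheme has memory at most $n^{C_2d}$ and loss at most $n^{C_2n/d}$. Consequently, (2) holds.*

**Proof.** First suppose that a basis of the span of the stream is already stored. Connect $\lfloor n/d\rfloor+1$ filters in series. By Lemma 4.3, their inputs have growth $0,d,2d,\dots$, and the last filter has no output. The body $E$ of each filter is the input hull of the next. Hence the distortion is at most $D_0^{\lfloor n/d\rfloor+1}$, where $D_0=O(n^4)$. Each filter holds at most $n_0+(n+1)p\nu=n^{O(d)}$ vectors.

For a general stream, store permanently each vector that enlarges the span. Whenever this happens, keep the contents of the current series and start a new series in the enlarged span. There are at most $n$ series, so the first assertion follows.

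If $n^{C_2}\le m\le2^n$, take $d=\lfloor\ln m/(C_2\ln n)\rfloor$ to obtain the upper bound in (2). If $2n\le m<n^{C_2}$, it follows from Theorem 4.1. The lower bound is (11). ∎

Unlike Algorithm 4.1, this scheme consults past steps through $P_t$, as the model allows. We make no claim about its arithmetic cost.

## 5 Runs of limited length

When $T$ is limited, the exponent supplied by Theorem 3.1 is exact. The matching scheme combines known tools: merging by a binary counter [2], and sparsification of tensor powers, as in [13].

We use the following theorem of Batson, Spielman and Srivastava [1]. For finitely many $z_i\in\mathbb R^N$ and $0<\delta<1$, there are weights $\omega_i\ge0$, at most $\lceil N/\delta^2\rceil$ of them nonzero, with

$$(1-\delta)^2\sum z_iz_i^T\preceq\sum\omega_iz_iz_i^T\preceq(1+\delta)^2\sum z_iz_i^T. \tag{15}$$

**Theorem 5.1.** *Fix an integer $a\ge1$.*

*(a) For all $n,T\ge2$, some selection scheme with memory $O(n^a\ln^3T)$ has loss at most $2(11T)^{1/(2a)}$ on all sequences of at most $T$ steps.*

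*(b) Let $n\to\infty$, with $\ln T/\ln n\to\infty$ and $\ln T=n^{o(1)}$. If $m\ge n$ and $m=n^{a+o(1)}$, then $\Lambda(n,m,T)\ge T^{1/(2a)-o(1)}$.*

**Proof.** (a) Put $z_k=(1,(v^k)^{\otimes a})$, $N=n^a+1$, $J=\lceil\log_2T\rceil$ and $\delta=1/(2J)$. Each new vector forms a group of rank 0, with weight 1. When two groups have the same rank, apply (15) to their weighted union, and give the result the next rank.

There are at most $J+1$ groups, each with at most $4NJ^2$ members. Each vector takes part in at most $J$ reductions. Hence the stored weighted sum lies between $\frac14\sum z_kz_k^T$ and $e\sum z_kz_k^T$.

The first coordinate shows that the weights sum to at most $eT$. The other coordinates give, for every $w$,

$$\max_k\langle w,v^k\rangle^{2a}\le4\sum_{i\text{ stored}}\omega_i\langle w,v^i\rangle^{2a}\le11T\max_{i\text{ stored}}\langle w,v^i\rangle^{2a}.$$

Thus the distortion is at most $(11T)^{1/(2a)}$.

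(b) In Theorem 3.1, take $L=\lfloor\ln(T-n)/\ln(2m)\rfloor$ and $q=\lfloor(n-1)/L\rfloor$. Then

$$L=(1+o(1))\frac{\ln T}{a\ln n},\qquad q=n^{1-o(1)},\qquad K=n^{1/2-o(1)}.$$

Hence $K^L/2=T^{1/(2a)-o(1)}$. ∎

## 6 Conclusions

In the worst case, the complete use of information sought in [5] is out of reach for limited-memory schemes. A different test on the steps, linear aggregation of pairs, or a dense linear update still leaves a loss of $\exp(\Omega(n/\ln n))$ when the storage is polynomial. On the other hand, the decision in [5] to select pairs is sound in this model: selection is as good as any linear scheme, up to logarithmic factors in the exponent. With $2n-1$ pairs, whose steps may be linearly dependent, the loss is already bounded independently of the length of the run.

A factor $\ln^2n$ separates the two exponents in (2). We also leave open the best loss for randomized schemes facing a sequence fixed in advance, and for steps generated by the minimization method itself.
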